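\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\bN}{\mathbf N}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bY}{\mathbf Y}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\diag}{diag}
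\title{\bf Backward Stochastic Linear Quadratic Control with Partial Information and Unobserved Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We solve a linear quadratic control problem for a backward stochastic differential equation (BSDE) driven by two Brownian motions, only one of which is observed. The coefficients are bounded and may depend on the paths of both. The cost may be indefinite and may contain cross terms, but is assumed uniformly convex in the control. After a change of weights that shifts the cost by a constant, the Hamiltonian system is decoupled by a Riccati BSDE for a kernel in two copies of the hidden noise. We prove that this equation has a unique stable solution, which is the sum of a geometrically convergent series of solutions of linear BSDEs. A feedback representation of the optimal control and a formula for the optimal cost follow. They extend to noisy observations with bounded drift, provided that the observation and the hidden noise generate the full filtration. The rank of the kernel does not depend on the weights, and it can be infinite for a scalar state.

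\vspace{2mm}
\noindent{\bf Keywords:}\quad Linear quadratic optimal control; backward stochastic differential equation; partial information; random coefficients; Riccati equation.

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N10

\section{Introduction}

A BSDE describes an adapted process that must reach a prescribed random value at a terminal time. Its general theory begins with Pardoux and Peng \cite{PP}. When such an equation is controlled, one looks for the cheapest way of meeting a random target, as in the replication of a contingent claim.

Under complete information, the linear quadratic (LQ) problem for a BSDE was solved by Lim and Zhou \cite{LZ} for deterministic coefficients. Sun et al. \cite{SWX} allowed indefinite weights and cross terms under uniform convexity. Sun and Wang \cite{SW} treated random coefficients, with nonnegative weights that are uniformly positive on the control and on the martingale integrand. They constructed a possibly non-unique solution of the stochastic Riccati equation. Xiong et al. \cite{XXY} studied a mean-field version with random coefficients.

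Under partial information, Huang et al. \cite{HWX} obtained a maximum principle. Wang, Wang and Yan \cite{WWY} considered a state driven by $(W_1,W_2)$ and controls adapted to $W_1$. Their main result, \cite[Theorem 4.2]{WWY}, gives the optimal feedback and the optimal cost for definite weights. Li, Yu and Yue \cite{LYY} extended the solution to indefinite weights and cross terms under uniform convexity, which is the most general result for this problem known to us. Both \cite{WWY} and \cite{LYY} require deterministic coefficients, and the random case is left open in \cite[Section 6]{WWY}. The obstacle is that a coefficient depending on $W_2$ cannot be taken out of a conditional expectation given $W_1$. The filter $\widehat X$ of the adjoint process then has no closed equation.

This paper solves the random case, under the convexity assumption of \cite{LYY}. The contributions are as follows. (i) All coefficients and running weights may be arbitrary bounded processes adapted to $(W_1,W_2)$. We replace the relation $Y=\Upsilon\widehat X+\varphi$ of \cite{WWY} by one in which $\Upsilon$ is an integral operator in the hidden noise. (ii) After a normalization of the weights, the Riccati equation for the kernel of $\Upsilon$ has a unique stable solution, given by a geometrically convergent series (Theorem \ref{th:ric}). For definite weights, it is the only nonnegative solution in the class considered. (iii) We obtain the optimal control and the optimal cost (Theorem \ref{th:main}). The result also applies to an observation $dO=h\,dt+dW_1$, if $h$ is bounded and $(O,W_2)$ generates the full filtration (Theorem \ref{th:obs}). (iv) We determine exactly when the kernel reduces to a matrix acting on $\widehat X$ (Theorem \ref{th:rank}). In a scalar model with bounded input coefficient $b(W_2)$, the kernel has finite rank if and only if $b$ is a trigonometric polynomial (Theorem \ref{th:ex}).

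Several tools come from earlier work. The Hilbert space treatment of the cost and the change of weights by It\^o's formula follow \cite{SW,SWX,LYY}. Independent copies are standard for mean-field BSDEs \cite{BLP}. For forward problems, Hilbert--Schmidt Riccati BSDEs were studied by Guatteri and Tessitore \cite{GT}, and Wei and Yong \cite{WY} recently solved Riccati equations that are nonlocal in probability, in a transposition sense and under a structural condition. Fixed points and power series in BMO for quadratic BSDEs with small data are due to Tevzadze \cite{Te} and Kramkov and Pulido \cite{KP}. Our main technical step is to show that, for the present equation, such a series converges without a smallness assumption.

Section 2 states the problem and its Hamiltonian system. Section 3 solves the Riccati equation. Section 4 derives the optimal control and the optimal cost. Section 5 treats the scalar model, and Section 6 concludes.

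\section{Preliminaries}

Fix $T>0$. Let $W_1,W_2$ be the coordinate processes on a product $\Omega=\Omega_1\times\Omega_2$ of two one-dimensional Wiener spaces. Let $\mathbb F=\{\mathcal F_t\}$ and $\mathbb G=\{\mathcal G_t\}$ be the augmented filtrations of $(W_1,W_2)$ and of $W_1$. We write $\hE\beta$ or $\widehat\beta$ for the integral of $\beta$ over $\Omega_2$. It equals $\E[\beta|\mathcal G_t]$ if $\beta$ is $\mathcal F_t$-measurable. The symbols $L^2$ and $\cS^2$ denote the square integrable progressive processes and the continuous adapted processes with square integrable supremum. The constant $c$ may change from line to line.

An admissible control is an $\R^m$-valued, $\mathbb G$-progressive process $v\in L^2$. Given $\zeta\in L^2(\mathcal F_T;\R^n)$, the state equation is
\begin{equation}\label{state}
dY=(AY+C_1Z_1+C_2Z_2+Bv)dt+Z_1dW_1+Z_2dW_2,\qquad Y_T=\zeta .
\end{equation}
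Writing $U$ for the column $(Y,Z_1,Z_2,v)$, we define the cost
\begin{equation}\label{cost}
J(\zeta;v)=\frac12\E\left[Y_0^\top GY_0+\int_0^TU^\top\begin{pmatrix}Q&S\\S^\top&R\end{pmatrix}U\,dt\right].
\end{equation}
Here $G$, $Q$ and $R$ are symmetric of orders $n$, $3n$ and $m$, and $G$ is constant.

\medskip
\noindent\textbf{Assumption $A1$:} The processes $A,B,C_1,C_2,Q,S,R$ are $\mathbb F$-progressive. The processes $A,C_1,C_2,Q$ and $\hE[|B|^2+|S|^2+|R|]$ are bounded.

\smallskip
\noindent\textbf{Assumption $A2$:} There is $\delta>0$ such that $2J(0;v)\ge\delta\|v\|_{L^2}^2$ for all admissible $v$.

\smallskip
\noindent\textbf{Problem BLQ.} Minimize $J(\zeta;v)$ over all admissible $v$.

\medskip
Bounded coefficients satisfy $A1$. The weaker requirement on $B,S,R$ is used in Theorem \ref{th:obs}. In \cite{WWY} the coefficients are deterministic, $S=0$ and $Q=\diag(H,N_1,N_2)$.

Put $\mathbb H=L^2(\Omega_2;\R^n)$ and $\mathbb U=\mathbb H^3\times\R^m$, with inner products $\la\cdot,\cdot\ra$ and norms $\|\cdot\|$. Let $\Pi_t$ be conditional expectation on $\Omega_2$ given $W_2$ up to time $t$, extended to $\mathbb U$ by the identity on $\R^m$. We regard $Y$ and $U$ as $\mathbb G$-progressive processes with values in $\Pi_t\mathbb H$ and $\Pi_t\mathbb U$. All $\mathbb H$- and $\mathbb U$-valued processes below are of this kind. In particular, $\|U_t\|$ is $\mathcal G_t$-measurable.

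Let $\fA$ be the Banach algebra of essentially bounded, strongly $\mathbb G$-progressive processes of operators on $\mathbb U$ that commute with $\Pi_t$ at time $t$. Its norm is the essential supremum of the operator norm. Set $B^*x=\hE[B^\top x]$, define $S^*$ in the same way, and put
\[
\cA=(A,C_1,C_2,B),\qquad \cW=\begin{pmatrix}Q&S\\S^*&\widehat R\end{pmatrix},\qquad \cE=\diag(0,0,0,I).
\]
By $A1$, $\cA:\mathbb U\to\mathbb H$ is uniformly bounded and $\cW\in\fA$. The running cost is $\frac12\E\int_0^T\la\cW U,U\ra dt$. We call the weights \emph{definite} if $G\ge0$ and $\cW\ge\delta\cE$.

We recall the following from \cite{BDH}. Consider a BSDE $dP=(\ell(P,q)+f)dt+q\,dW$ in a Brownian filtration, with $\ell$ linear with bounded coefficients. If $P_T$ and $\int_0^T|f|dt$ are square integrable, it has a unique solution in $\cS^2\times L^2$. For stopping times $\sigma\le\tau$,
\begin{equation}\label{est}
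\E\Big[\sup_{\sigma\le t\le\tau}|P_t|^2+\int_\sigma^\tau|q|^2dt\Big]\le c\,\E\Big[|P_\tau|^2+\Big(\int_\sigma^\tau|f|dt\Big)^2\Big].
\end{equation}
For $\mathbb G$-stopping times, Minkowski's inequality allows us to replace $|f|$ by $\|f\|$ on the right. Since $\|Bv\|\le c|v|$, equation \eqref{state} is well posed.

For a $\mathbb G$-progressive process $a$ with values in a normed space, define
\[
[a]_j=\sup_{t\le T}\ \operatorname*{ess\,sup}\ \E\Big[\int_t^T\|a_s\|^jds\,\Big|\,\mathcal G_t\Big]^{1/j},\qquad j=1,2.
\]
The next lemma collects classical BMO inequalities.

\begin{lemma}\label{le:bmo}
Let $a,b\ge0$ be $\mathbb G$-progressive, and let $\xi$ be continuous and $\mathbb G$-adapted. Then
\begin{gather*}
\E\int_0^Ta^2\xi^2dt\le[a]_2^2\,\E\sup_t\xi_t^2,\qquad
\E\Big(\int_0^Tab\,dt\Big)^2\le4[a]_2^2\,\|b\|_{L^2}^2,\\
\E\Big[\Big(\int_t^Ta\,ds\Big)^2\Big|\mathcal G_t\Big]\le2[a]_1^2 .
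\end{gather*}
\end{lemma}
\begin{proof}
The bound defining $[a]_2$ extends to stopping times by approximation from above. Using it at the first time when $\xi^2>\lambda$ gives $\E\int a^21_{\{\xi^2>\lambda\}}dt\le[a]_2^2\,\mathbb P(\sup\xi^2>\lambda)$. Integration in $\lambda$ proves the first inequality. If $\xi$ is a bounded nonnegative $\mathbb G$-martingale, the first inequality and Doob's inequality give
\[
\E\Big[\xi_T\int_0^Tab\,dt\Big]=\E\int_0^T\xi ab\,dt\le2[a]_2(\E\xi_T^2)^{1/2}\|b\|_{L^2}.
\]
This proves the second. For the third, write the square as $2\int_t^Ta_s\int_s^Ta_r\,dr\,ds$ and condition the inner integral on $\mathcal G_s$.
\end{proof}

For $\zeta=0$ and a control $v$ on $[t,T]$, define
\[
\bU_tv=U|_{[t,T]},\qquad \bY_tv=Y_t\in L^2(\mathcal F_t;\R^n),\qquad \bN_t=\bU_t^*\cW\bU_t .
\]
These operators are bounded uniformly in $t$ by \eqref{est}.

\medskip
\noindent\textbf{Assumption $A3$:} There are $0<\delta<K$ such that $\delta I\le\bN_t\le KI$ for all $t<T$.

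\medskip
The upper bound is automatic. Definite weights satisfy both $A2$ and $A3$. In general, $A3$ is only a normalization.

\begin{lemma}\label{le:shift}
Let $A1$--$A2$ hold. There is a function $\kappa_t=\kappa_0e^{\beta t}$ such that $A1$--$A3$ hold when $G$ is replaced by $G-\kappa_0I$ and
\begin{equation}\label{shift}
\kappa_t\big(\beta|Y|^2+2Y^\top\cA U+|Z_1|^2+|Z_2|^2\big)
\end{equation}
is subtracted from the integrand in \eqref{cost}. The new cost is $J(\zeta;v)-\frac12\kappa_T\E|\zeta|^2$.
\end{lemma}
\begin{proof}
The last assertion is It\^o's formula for $\kappa|Y|^2$. Hence $A2$ persists, and $A1$ clearly does. Choose $\beta>0$ so large that the bracket in \eqref{shift} is at least $\frac12(|Y|^2+|Z_1|^2+|Z_2|^2)$ when $v=0$. Choose $\kappa_0\ge|G|+2\operatorname{ess\,sup}|Q|$. The new initial weight is then nonpositive, and so is the new integrand wherever $v=0$. Extend a control $v$ on $[t,T]$ by zero. For the new weights we get $\la\bN_tv,v\ra_{L^2}\ge2J(0;v)\ge\delta\|v\|_{L^2}^2$.
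\end{proof}

We need the stochastic Hamiltonian system on $[t,T]$ with a $\mathbb U$-valued forcing term $g\in L^2$:
\begin{equation}\label{ham}
\left\{\begin{aligned}
&dY=\cA U\,ds+Z_1dW_1+Z_2dW_2,\qquad Y_T=\zeta,\\
&dX=-p^0ds-p^1dW_1-p^2dW_2,\qquad p=(p^0,p^1,p^2,p^3)=\cA^*X+\cW U+g,\\
&p^3=0 .
\end{aligned}\right.
\end{equation}
Solutions are required to satisfy $X,Y\in\cS^2$ and $U\in L^2$. We shall also use complex weights $\cW=\cW^*\in\fA$. In that case $\la\cdot,\cdot\ra$ and $*$ are extended bilinearly and linearly, while norms remain Hermitian.

\begin{theorem}\label{th:ham}
Let $A1$ hold.

\emph{(i)} Let $\cW$ be real or complex, and suppose that $\bN_t$ is invertible. For $\zeta=0$ and $x\in L^2(\mathcal F_t)$, system \eqref{ham} with $X_t=x$ has a unique solution, and $v=\bN_t^{-1}(\bY_t^*x-\bU_t^*g)$.

\emph{(ii)} Under $A2$, system \eqref{ham} on $[0,T]$ with $g=0$ and $X_0=-GY_0$ has a unique solution. Its component $v$ is the unique optimal control, and $2J(\zeta;v)=-\E\la X_T,\zeta\ra$.
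\end{theorem}
\begin{proof}
Given $v$ and the initial condition, the first two lines of \eqref{ham} determine $U$ and then $X$. If $\bar U$ is any solution of the state equation, It\^o's formula gives
\begin{equation}\label{dual}
\E\la X_T,\bar Y_T\ra-\E\la X_t,\bar Y_t\ra=\E\int_t^T\big(\la p^3,\bar v\ra-\la\cW U+g,\bar U\ra\big)ds .
\end{equation}
Take $\bar U=\bU_t\bar v$. In case (i) we obtain $p^3=\bN_tv+\bU_t^*g-\bY_t^*x$, which proves the claim. In case (ii) we find that $p^3$ is the gradient of the uniformly convex quadratic functional $J(\zeta;\cdot)$. It vanishes exactly at the unique minimizer. Taking $\bar U=U$ in \eqref{dual} gives the cost.
\end{proof}

\section{Decoupling the stochastic Hamiltonian system}

\subsection{The Riccati equation}

Enlarge $\Omega$ to $\Omega_1\times\Omega_2\times\Omega_2'$, where the last factor carries a third Brownian motion $W_2'$. For a process $\beta$ on $\Omega$, write $\beta'=\beta(\omega_1,\omega_2')$, and let $\E'$ denote integration over $\Omega_2'$. A \emph{kernel} is an $n\times n$ matrix process $\Theta$, progressive for $(W_1,W_2,W_2')$, with $\|\Theta\|^2=\hE\E'|\Theta|^2<\infty$. It acts on $\mathbb H$ by
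\[
\Theta x=\E'[\Theta x'] .
\]
Kernels are exactly the $\mathbb G$-progressive Hilbert--Schmidt operators with $\Theta_t=\Pi_t\Theta_t\Pi_t$, and $\|\Theta\|$ is the Hilbert--Schmidt norm. We denote its essential supremum by $\|\Theta\|_\infty$. The kernel $\Theta^*$ is obtained by transposing $\Theta$ and exchanging $\omega_2$ with $\omega_2'$. Products below are compositions of operators. For example, $\Theta A^\top$ has kernel $\Theta A'^\top$, and $BB^*$ has kernel $BB'^\top$.

Let $\fB$ be the Banach space of columns $\cL=(\Upsilon,\Lambda_1,\Lambda_2,0):\mathbb H\to\mathbb U$ of kernels such that $\Upsilon=\Upsilon^*$, $\Lambda_1=\Lambda_1^*$, $\Upsilon$ has continuous paths in the Hilbert--Schmidt norm, and
\[
\|\cL\|_\fB=\|\Upsilon\|_\infty+[\Lambda_1]_2+[\Lambda_2]_2<\infty .
\]
For $\cL\in\fB$, put
\begin{equation}\label{ops}
\begin{gathered}
\cD=\diag(0,\Upsilon,0,I),\qquad \cK=\cL-\cD\cA^*=(\Upsilon,\ \Lambda_1-\Upsilon C_1^\top,\ \Lambda_2,\ -B^*),\\
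\cV=\cW-\cE,\qquad \cR=I+\cD\cV,\qquad \cM=\cV\cR^{-1}.
\end{gathered}
\end{equation}
Then $[\cK]_2<\infty$, with the Hilbert--Schmidt norm, and $\cM=\cM^*$ whenever $\cR$ is invertible. The Riccati equation is
\begin{equation}\label{ric}
\left\{\begin{aligned}
&d\Upsilon=F\,dt+\Lambda_1dW_1+\Lambda_2dW_2+\Lambda_2^*dW_2',\qquad\Upsilon_T=0,\\
&F=\cA\cL+\cL^*\cA^*-\cA\cD\cA^*+\cK^*\cM\cK .
\end{aligned}\right.
\end{equation}
A \emph{solution} is an $\cL\in\fB$ for which $\cR$ is invertible in $\fA$ and \eqref{ric} holds in the usual It\^o sense on the enlarged space.

For the cost of \cite{WWY}, with $S=0$ and $Q=\diag(H,N_1,N_2)$, we have
\[
\cR=\diag(I,\,I+\Upsilon N_1,\,I,\,\widehat R),\qquad \cM=\diag\big(H,\,N_1(I+\Upsilon N_1)^{-1},\,N_2,\,I-\widehat R^{-1}\big),
\]
and the generator reads
\begin{equation}\label{explicit}
\begin{aligned}
F={}&A\Upsilon+\Upsilon A^\top+\Upsilon H\Upsilon-B\widehat R^{-1}B^*+C_2\Lambda_2+\Lambda_2^*C_2^\top+\Lambda_2^*N_2\Lambda_2\\
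&+C_1\Lambda_1+\Lambda_1C_1^\top-C_1\Upsilon C_1^\top+(\Lambda_1-C_1\Upsilon)N_1(I+\Upsilon N_1)^{-1}(\Lambda_1-\Upsilon C_1^\top).
\end{aligned}
\end{equation}

The next two lemmas hold under $A1$, for real or complex $\cW$.

\begin{lemma}\label{le:ito}
Let $\cL$ solve \eqref{ric}. Let $U=(Y,Z_1,Z_2,v)$ and $g$ be arbitrary processes in $L^2$, and let $X\in\cS^2$ satisfy the second line of \eqref{ham}. Define
\begin{equation}\label{Phi}
\Phi=\cR U-\cK X+\cD g .
\end{equation}
Then $\Phi\in L^2$ has the form $(\varphi,\eta_1,\eta_2,p^3)$ with $\varphi=Y-\Upsilon X$. Moreover, $\Upsilon X\in\cS^2$ and
\begin{equation}\label{product}
d(\Upsilon X)=\big[\cA U-(\cA+\cK^*\cM)\Phi-\cK^*(I-\cM\cD)g\big]ds+\sum_{i=1}^2(Z_i-\eta_i)dW_i .
\end{equation}
In particular, if $(X,U)$ solves \eqref{ham}, then $\Phi=(\varphi,\eta_1,\eta_2,0)$ and
\begin{equation}\label{phig}
d\varphi=\big[(\cA+\cK^*\cM)\Phi+\cK^*(I-\cM\cD)g\big]ds+\eta_1dW_1+\eta_2dW_2,\qquad\varphi_T=\zeta .
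\end{equation}
\end{lemma}
\begin{proof}
Put $a=1+\|\cK\|$, so that $\|\cL\|\le ca$ and $\|F\|\le ca^2$. By Lemma \ref{le:bmo}, $a\|X\|\in L^2$ and $\int_0^T\|F\|ds$ is square integrable. Hence $\Phi\in L^2$, and the matrix process $\Upsilon$ belongs to $\cS^2$ on the enlarged space.

Apply It\^o's formula to the product of the matrix $\Upsilon$ and the vector $X'$. By the Cauchy--Schwarz inequality, its drift has integrable variation and its stochastic integrals are $H^1$-martingales. For such integrals, $\E'$ commutes with integration against $W_1$ and $W_2$, and annihilates integrals against $W_2'$. This is clear for simple integrands, and extends by the Davis and Minkowski inequalities. We obtain
\[
d(\Upsilon X)=(FX-\cL^*p)ds+(\Lambda_1X-\Upsilon p^1)dW_1+\Lambda_2X\,dW_2 .
\]
The integrands belong to $L^2$, and the norm of the drift is at most $ca(a\|X\|+\|p\|)$. Thus $\Upsilon X\in\cS^2$ by Lemma \ref{le:bmo}.

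Since $\cD\cE=\cE$, we have
\[
\Phi=(I-\cE)U-\cL X+\cD p=(Y-\Upsilon X,\ Z_1-\Lambda_1X+\Upsilon p^1,\ Z_2-\Lambda_2X,\ p^3).
\]
This identifies the integrands in \eqref{product}. Since $\cL^*\cE=0$ and $\cL^*=\cK^*+\cA\cD$,
\[
FX-\cL^*p=\cA(\cK X-\cD\cV U-\cD g)+\cK^*(\cM\cK X-\cV U-g).
\]
By \eqref{Phi}, the first bracket equals $U-\Phi$, and $\cV U=\cM(\cK X+\Phi-\cD g)$. This gives the drift in \eqref{product}. Subtracting \eqref{product} from the state equation gives \eqref{phig}.
\end{proof}

We call a solution of \eqref{ric} \emph{stable} if, for all $t<T$ and $x\in L^2(\mathcal F_t)$, the closed-loop equation
\begin{equation}\label{closed}
dX=-p^0ds-p^1dW_1-p^2dW_2,\qquad p=(\cA^*+\cW\cR^{-1}\cK)X,\qquad X_t=x,
\end{equation}
has a solution in $\cS^2$ on $[t,T]$.

\begin{lemma}\label{le:stable}
Suppose that every $\bN_t$ is invertible. A solution of \eqref{ric} is stable if and only if
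\begin{equation}\label{rep}
\Upsilon_t=\bY_t\bN_t^{-1}\bY_t^*\quad\text{on }L^2(\mathcal F_t),\qquad t<T .
\end{equation}
There is at most one stable solution, and \eqref{closed} has at most one solution in $\cS^2$.
\end{lemma}
\begin{proof}
Let $X\in\cS^2$ solve \eqref{closed}, and put $U=\cR^{-1}\cK X\in L^2$. Lemma \ref{le:ito}, with $g=0$ and $\Phi=0$, shows that $(X,U)$ solves \eqref{ham} with $\zeta=0$ and that $Y=\Upsilon X$. By Theorem \ref{th:ham}(i), $X$ is unique and $\Upsilon_tx=\bY_t\bN_t^{-1}\bY_t^*x$. So stability implies \eqref{rep}. This formula determines $\Upsilon$, and hence its martingale integrands.

Conversely, assume \eqref{rep}, and solve \eqref{ham} with $\zeta=0$, $g=0$ and $X_t=x$. Theorem \ref{th:ham}(i), applied on $[s,T]$, gives $Y_s=\Upsilon_sX_s$ for every $s\ge t$. Thus $\varphi=0$, and \eqref{phig} forces $\eta_1=\eta_2=0$. Hence $U=\cR^{-1}\cK X$, and $X$ solves \eqref{closed}.
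\end{proof}

\subsection{Solvability of the Riccati equation}

We start with the linear part of \eqref{ric}.

\begin{lemma}\label{le:lin}
Let $A1$ hold, and let $f=f^*$ be a kernel with $[f]_1<\infty$. The equation
\[
d\Upsilon=(\cA\cL+\cL^*\cA^*-C_1\Upsilon C_1^\top+f)dt+\Lambda_1dW_1+\Lambda_2dW_2+\Lambda_2^*dW_2',\qquad\Upsilon_T=0,
\]
has a unique solution $\cL=\bT f\in\fB$. It satisfies
\begin{equation}\label{interp}
\|\cL\|_\fB\le c[f]_1,\qquad \|\cL\|_\fB^2\le c\|\Upsilon\|_\infty\big(\|\Upsilon\|_\infty+[f]_1\big).
\end{equation}
\end{lemma}
\begin{proof}
Replace $\Lambda_2^*$ by a new unknown $\Lambda_3$. We obtain a matrix BSDE whose generator, written with ordinary matrix products, is
\[
A\Upsilon+\Upsilon A'^\top+C_1\Lambda_1+\Lambda_1C_1'^\top+C_2\Lambda_2+\Lambda_3C_2'^\top-C_1\Upsilon C_1'^\top+f .
\]
Its coefficients are bounded, and $\int_0^T|f|dt$ is square integrable by Lemma \ref{le:bmo}. So it has a unique solution in $\cS^2\times L^2$. As $(\Upsilon^*,\Lambda_1^*,\Lambda_3^*,\Lambda_2^*)$ is also a solution, $\Upsilon$ and $\Lambda_1$ are symmetric and $\Lambda_3=\Lambda_2^*$. Continuity in the Hilbert--Schmidt norm follows by dominated convergence.

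Multiply the equation on $[t,T]$ by the indicator of an event in $\mathcal G_t$. Then \eqref{est} and the last inequality of Lemma \ref{le:bmo} give the first bound. With $\Lambda=(\Lambda_1,\Lambda_2,\Lambda_3)$, It\^o's formula for $|\Upsilon|^2$ gives
\[
\E\Big[\int_t^T\|\Lambda\|^2ds\,\Big|\,\mathcal G_t\Big]\le c\|\Upsilon\|_\infty\,\E\Big[\int_t^T\big(\|\Upsilon\|+\|\Lambda\|+\|f\|\big)ds\,\Big|\,\mathcal G_t\Big].
\]
Young's inequality absorbs the term in $\|\Lambda\|$ and yields the second bound.
\end{proof}

Under $A3$ we may divide the cost by $K$. To see this, use \eqref{ops} to write
\[
F=\cL^*\cA^*+(\cA+\cL^*\cW)\cR^{-1}\cK,\qquad \cR=I-\cE+\cD\cW .
\]
Replacing $(\cW,\cL)$ by $(\lambda\cW,\cL/\lambda)$, $\lambda>0$, multiplies $\cR$ on the left by $I-\cE+\lambda\cE$, and multiplies $\cK$ by the same operator divided by $\lambda$. So $F$ is divided by $\lambda$, and \eqref{closed} is unchanged. After division by $K$ we have
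\begin{equation}\label{norm}
0\le I-\bN_t\le\rho I,\qquad \rho=1-\delta/K\in(0,1).
\end{equation}
Define a sequence of linear BSDEs by
\begin{equation}\label{rec}
\cL^{(0)}=\bT(-BB^*),\qquad \cL^{(k)}=\bT f^{(k)},\qquad f^{(k)}=\sum_{\substack{i+j+l=k\\ i,l\ge0,\ j\ge1}}\cK^{(i)*}\cM^{(j)}\cK^{(l)}\quad(k\ge1).
\end{equation}
Here $\cD^{(0)}=\diag(0,\Upsilon^{(0)},0,I)$, $\cD^{(k)}=\diag(0,\Upsilon^{(k)},0,0)$ for $k\ge1$, and
\[
\cK^{(k)}=\cL^{(k)}-\cD^{(k)}\cA^*,\qquad \cM^{(1)}=\cV,\qquad \cM^{(j+1)}=-\sum_{i=1}^j\cM^{(i)}\cD^{(j-i)}\cV .
\]
The source $f^{(k)}$ depends only on $\cL^{(0)},\dots,\cL^{(k-1)}$.

\begin{theorem}\label{th:ric}
Let $A1$ and $A3$ hold.

\emph{(i)} Equation \eqref{ric} has a unique stable solution $\cL$. It satisfies \eqref{rep}, and $\Upsilon\ge0$ as an operator.

\emph{(ii)} Under the normalization \eqref{norm}, $\cL=\sum_{k\ge0}\cL^{(k)}$. For every $q>\rho$ there is $c_q$ such that $\|\cL^{(k)}\|_\fB\le c_qq^k$ for all $k$.

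\emph{(iii)} If $\cW\ge0$, then $\cL$ is the only real solution of \eqref{ric} with $\Upsilon\ge0$.
\end{theorem}
\begin{proof}
Assume \eqref{norm}. For $\theta\in\mathbb C$, consider the weight $\cW_\theta=\cE+\theta\cV$, so that $\cW_1=\cW$. The corresponding operator $\bU_t^*\cW_\theta\bU_t=I-\theta(I-\bN_t)$ is invertible for $|\theta|<1/\rho$. The Riccati equation for $\cW_\theta$ is
\begin{equation}\label{fix}
\cL=\bT\big(-BB^*+\cK^*\cM\cK\big),\qquad \cM=\theta\cV\cR^{-1},\qquad \cR=I+\theta\cD\cV .
\end{equation}
We solve it near $\theta=0$ and continue the solution to the disc $|\theta|<1/\rho$.

\medskip
\emph{Step 1. Small $\theta$.} We have $[\cK_1^*\cM\cK_2]_1\le[\cK_1]_2\|\cM\|_\fA[\cK_2]_2$. So the right side of the first equation in \eqref{fix} is a holomorphic function of $(\theta,\cL)$ near $(0,\cL^{(0)})$, with values in the complexification of $\fB$. At $\theta=0$ it is constant in $\cL$. The implicit function theorem gives a holomorphic solution $\cL(\theta)$ near $0$. Comparing powers of $\theta$ shows that its Taylor coefficients are given by \eqref{rec}.

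Solve \eqref{ham} for $\cW_\theta$ with $\zeta=0$, $g=0$ and $X_t=x$. Apply \eqref{est} to \eqref{phig}, treating $\cK^*\cM\Phi$ as the source. Lemma \ref{le:bmo} gives
\[
\|\Phi\|_{L^2}^2\le c[\cK]_2^2\,\|\cM\|_\fA^2\,\|\Phi\|_{L^2}^2\le c|\theta|^2\|\Phi\|_{L^2}^2,
\]
with $c$ independent of $t$ and $x$. Hence $\Phi=0$ for small $\theta$, and
\begin{equation}\label{repth}
\Upsilon_t(\theta)=\bY_t\big(I-\theta(I-\bN_t)\big)^{-1}\bY_t^* .
\end{equation}

\emph{Step 2. Decay of $\Upsilon^{(k)}$.} Expanding \eqref{repth}, we get
\begin{equation}\label{coef}
\Upsilon_t^{(k)}=\bY_t(I-\bN_t)^k\bY_t^* .
\end{equation}
Thus $0\le\Upsilon_t^{(k)}\le\rho^k\Upsilon_t^{(0)}$ on $L^2(\mathcal F_t;\R^n)$. Test this with $1_E\Pi_tx$, where $E\in\mathcal G_t$ and $x$ runs through a countable dense subset of $\mathbb H$. The same inequalities then hold almost surely on $\mathbb H$. For Hilbert--Schmidt operators $0\le\Theta_1\le\Theta_2$, we have $\operatorname{tr}\Theta_1^2\le\operatorname{tr}\Theta_1\Theta_2\le\operatorname{tr}\Theta_2^2$. Therefore
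\begin{equation}\label{decay}
\|\Upsilon^{(k)}\|_\infty\le\rho^k\|\Upsilon^{(0)}\|_\infty .
\end{equation}
Consequently $\Upsilon(\theta)$, $\cD(\theta)$ and $\cR(\theta)$ extend holomorphically to $|\theta|<1/\rho$, and \eqref{repth} holds there. Let $r_*\in(0,1/\rho]$ be the largest radius such that $\cR(\theta)$ is invertible in $\fA$ for all $|\theta|<r_*$.

\medskip
\emph{Step 3. Convergence of the martingale integrands for $|\theta|<r_*$.} Fix $r<r_*$. Since $\cM(\theta)$ is holomorphic for $|\theta|<r_*$, Cauchy's estimate gives $\|\cM^{(j)}\|_\fA\le cr^{-j}$. Put
\[
b_k=r^k\|\cL^{(k)}\|_\fB,\qquad s_k=1+b_0+\dots+b_k .
\]
Then $\sum_{i<k}r^i[\cK^{(i)}]_2\le cs_{k-1}$, and so $[f^{(k)}]_1\le cr^{-k}s_{k-1}^2$. The second bound in \eqref{interp}, together with \eqref{decay}, yields
\[
b_k^2\le cr^{2k}\rho^k\big(\rho^k+r^{-k}s_{k-1}^2\big)\le c(r\rho)^ks_{k-1}^2,
\]
where $c$ does not depend on $k$. Thus $s_k\le(1+c(r\rho)^{k/2})s_{k-1}$. As $r\rho<1$, the sequence $s_k$ is bounded. The series $\cL(\theta)=\sum\theta^k\cL^{(k)}$ therefore converges absolutely in $\fB$ for $|\theta|<r_*$. By the identity theorem, it solves \eqref{fix} on this disc.

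\medskip
\emph{Step 4. A bound on $\cR^{-1}$.} We claim that
\begin{equation}\label{key}
\|\cR(\theta)^{-1}\cD(\theta)\|_\fA\le\gamma:=\frac{\|\bU_0\|^2}{1-\rho|\theta|},\qquad|\theta|<r_* .
\end{equation}
Fix such a $\theta$ and let $\varepsilon>0$. Let $\sigma\le\tau\le T$ be $\mathbb G$-stopping times with $\int_\sigma^\tau\|\cK\|^2ds\le\varepsilon$, and let $g\in L^2$ vanish outside $[\sigma,\tau)$. In this step $c$ may depend on $\theta$, but not on $\varepsilon,\sigma,\tau,g$.

Solve \eqref{ham} for $\cW_\theta$ on $[0,T]$, with this $g$, $\zeta=0$ and $X_0=0$. Theorem \ref{th:ham}(i) and the usual SDE estimate give
\[
\|U\|_{L^2}\le\gamma\|g\|_{L^2},\qquad \E\int_\sigma^\tau\|\cK X\|^2ds\le\varepsilon\,\E\sup_s\|X_s\|^2\le c\varepsilon\|g\|_{L^2}^2 .
\]
For fixed $t$, the event $\{\tau\le t\}$ lies in $\mathcal G_t$. So $1_{\{\tau\le t\}}(X,U)$ solves \eqref{ham} on $[t,T]$ without forcing. Theorem \ref{th:ham}(i) and \eqref{repth} give $1_{\{\tau\le t\}}(Y_t-\Upsilon_tX_t)=0$. By continuity, $\varphi_\tau=0$. Applying \eqref{est} to \eqref{phig} on $[\sigma,\tau]$, we obtain
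\[
\E\int_\sigma^\tau\|\Phi\|^2ds\le c\,\E\Big(\int_\sigma^\tau\|\cK\|(\|\Phi\|+\|g\|)ds\Big)^2\le c\varepsilon\Big(\E\int_\sigma^\tau\|\Phi\|^2ds+\|g\|_{L^2}^2\Big).
\]
For small $\varepsilon$, the left side is therefore at most $c\varepsilon\|g\|_{L^2}^2$. By \eqref{Phi}, $\cR^{-1}\cD g=\cR^{-1}(\cK X+\Phi)-U$, and this process vanishes outside $[\sigma,\tau)$. Hence
\begin{equation}\label{local}
\|\cR^{-1}\cD g\|_{L^2}\le(\gamma+c\sqrt\varepsilon)\|g\|_{L^2}.
\end{equation}

The times at which $\int_0^t\|\cK\|^2ds$ reaches $\varepsilon,2\varepsilon,\dots$ cut $[0,T]$ into almost surely finitely many intervals of the above kind. The operator $\cR^{-1}\cD$ acts pointwise in $(t,\omega_1)$. Summing squares over these intervals extends \eqref{local} to every $g\in L^2$. Now let $\varepsilon\to0$, and take $g=1_E\Pi_tu$, with $E$ a $\mathbb G$-progressive set and $u$ in a countable dense subset of the complexified $\mathbb U$. Since $\cD=\cD\Pi_t$, this proves \eqref{key}.

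\medskip
\emph{Step 5. Proof of (i) and (ii).} Suppose that $r_*<1/\rho$. By \eqref{key}, the inverse $\cR^{-1}=I-\theta\cR^{-1}\cD\cV$ is bounded in $\fA$ uniformly for $|\theta|<r_*$. The function $\cR(\theta)$ is uniformly continuous on a slightly larger disc. A Neumann series then shows that it is invertible on a disc of radius greater than $r_*$, a contradiction.

Thus $r_*=1/\rho>1$. By Step 3, $\cL(1)$ solves \eqref{ric} and its coefficients obey the bound in (ii). It is real because every $\cL^{(k)}$ is real. By \eqref{repth} and Lemma \ref{le:stable}, it is the unique stable solution. Step 2 shows that $\Upsilon\ge0$.

\medskip
\emph{Step 6. Proof of (iii).} Consider any real solution with $\Upsilon\ge0$, and fix $(t,x)$. In \eqref{closed} we have $\|p\|\le a\|X\|$, where $a=c(1+\|\cK\|)\ge1$ is $\mathbb G$-progressive. Let
\[
\tau_k=T\wedge\inf\Big\{s\ge t:\int_t^sa^2dr\ge k\Big\}.
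\]
By It\^o's formula, the Picard map of \eqref{closed} is a contraction for the squared norm
\[
\E\int_t^{\tau_k}a_s^2\exp\Big(-\lambda\int_t^sa^2dr\Big)\|X_s\|^2ds
\]
when $\lambda$ is large. So \eqref{closed} has a unique $\cS^2$ solution on each $[t,\tau_k]$. Almost surely $\tau_k=T$ for large $k$, and these solutions define a process $X$ on $[t,T]$.

Put $U=\cR^{-1}\cK X$. Apply Lemma \ref{le:ito} to $U1_{[t,\tau_k)}$ and the corresponding adjoint process, which equals $X$ up to $\tau_k$. Since $\Phi=0$ before $\tau_k$, the computation in \eqref{dual} gives
\[
\E\la\Upsilon_{\tau_k}X_{\tau_k},X_{\tau_k}\ra+\E\int_t^{\tau_k}\la\cW U,U\ra ds=\E\la\Upsilon_tx,x\ra .
\]
The first term is nonnegative, and $\|\cW U\|^2\le\|\cW\|_\fA\la\cW U,U\ra$. Letting $k\to\infty$ shows that $\cW U\in L^2$. Now $X$ solves a linear SDE with bounded coefficients and square integrable forcing, so $X\in\cS^2$. The solution is therefore stable, and (i) applies.
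\end{proof}

\section{Representations of the optimal control and the optimal cost}

Let $\cL$ be the stable solution of \eqref{ric}. With $\Phi=(\varphi,\eta_1,\eta_2,0)$, introduce the BSDE with filtering
\begin{equation}\label{bsde}
d\varphi=(\cA+\cK^*\cM)\Phi\,dt+\eta_1dW_1+\eta_2dW_2,\qquad\varphi_T=\zeta,
\end{equation}
and then the SDE with filtering
\begin{equation}\label{sde}
\left\{\begin{aligned}
&dX=-p^0dt-p^1dW_1-p^2dW_2,\qquad p=\cA^*X+\cW\cR^{-1}(\cK X+\Phi),\\
&X_0=-G(I+\Upsilon_0G)^{-1}\varphi_0 .
\end{aligned}\right.
\end{equation}
Note that $\Upsilon_0$ is a deterministic matrix. The following is our main result.

\begin{theorem}\label{th:main}
Let $A1$--$A2$ hold, and let $\zeta\in L^2(\mathcal F_T;\R^n)$. If $A3$ fails, first change the weights as in Lemma \ref{le:shift}. Then \eqref{ric} has a unique stable solution, $I+\Upsilon_0G$ is invertible, \eqref{bsde} has a unique solution in $\cS^2\times L^2\times L^2$, and \eqref{sde} has a unique solution in $\cS^2$. The unique optimal control of Problem BLQ and its state are given by
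\begin{equation}\label{feedback}
(Y,Z_1,Z_2,v)=\cR^{-1}(\cK X+\Phi).
\end{equation}
In particular, $Y=\E'[\Upsilon X']+\varphi$. The optimal cost is
\begin{equation}\label{value}
J(\zeta;v)=\frac12\varphi_0^\top G(I+\Upsilon_0G)^{-1}\varphi_0+\frac12\E\int_0^T\la\cM\Phi,\Phi\ra dt .
\end{equation}
If the weights were changed, the original optimal cost is \eqref{value} plus $\frac12\kappa_T\E|\zeta|^2$.
\end{theorem}
\begin{proof}
The first assertion is Theorem \ref{th:ric}. Suppose that $(I+\Upsilon_0G)y=0$, and set $u=-\bN_0^{-1}\bY_0^*Gy$. By \eqref{rep}, $\bY_0u=y$, and hence $(\bN_0+\bY_0^*G\bY_0)u=0$. Assumption $A2$ gives $u=0$, so $y=0$. Thus $I+\Upsilon_0G$ is invertible.

Let $(X,U)$ be the optimal solution from Theorem \ref{th:ham}(ii), and put $\Phi=\cR U-\cK X$. By Lemma \ref{le:ito}, $\Phi$ solves \eqref{bsde} in the stated class, and \eqref{feedback} holds. From $Y_0=\Upsilon_0X_0+\varphi_0$ and $X_0=-GY_0$ we get $Y_0=(I+\Upsilon_0G)^{-1}\varphi_0$. So $X$ solves \eqref{sde}.

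For uniqueness and the cost we use one identity. Let $\Psi=(\psi,\chi_1,\chi_2,0)$ solve \eqref{bsde} in the stated class, with any terminal value. Let $\bar X\in\cS^2$ solve the first line of \eqref{sde} on $[t,T]$, with some $\bar\Phi\in L^2$ in place of $\Phi$. Since $\cE\Psi=0$,
\[
\la\bar X,(\cA+\cK^*\cM)\Psi\ra-\la\cA^*\bar X+\cW\cR^{-1}(\cK\bar X+\bar\Phi),\Psi\ra=-\la\cM\bar\Phi,\Psi\ra .
\]
In It\^o's formula for $\bar X^\top\psi$, the drift is integrable by Lemma \ref{le:bmo}. The stochastic integrals are martingales, because each integrand is a sum of products of an $\cS^2$ process and an $L^2$ process. Therefore
\begin{equation}\label{pair}
\E\la\bar X_T,\psi_T\ra-\E\la\bar X_t,\psi_t\ra=-\E\int_t^T\la\cM\bar\Phi,\Psi\ra ds .
\end{equation}

Let $\Psi$ be the difference of two solutions of \eqref{bsde}. By stability, we may take $\bar\Phi=0$ and any $\bar X_t\in L^2(\mathcal F_t;\R^n)$. Then \eqref{pair} gives $\psi_t=0$ for every $t$, so $\Psi=0$. Uniqueness for \eqref{sde} follows from Lemma \ref{le:stable}. Finally, take $t=0$, $\bar X=X$ and $\bar\Phi=\Psi=\Phi$ in \eqref{pair}. Since $2J(\zeta;v)=-\E\la X_T,\zeta\ra$, we obtain \eqref{value}.
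\end{proof}

\begin{remark}
Let $S=0$ and $Q=\diag(H,N_1,N_2)$, with definite weights. Then \eqref{feedback} reads
\begin{gather*}
Y=\Upsilon X+\varphi,\qquad Z_1=(I+\Upsilon N_1)^{-1}\big[(\Lambda_1-\Upsilon C_1^\top)X+\eta_1\big],\qquad Z_2=\Lambda_2X+\eta_2,\\
v=-\widehat R^{-1}\hE[B^\top X].
\end{gather*}
The control can also be expressed through $Y$. Take deterministic nonnegative matrix functions $\Gamma_1,\Gamma_2$ with initial value $G$, and put $\Gamma x=\Gamma_1(x-\widehat x)+\Gamma_2\widehat x$. The invertible change of variable $\psi=-(I+\Gamma\Upsilon)X-\Gamma\varphi$ gives $\psi_0=0$ and
\[
v=\widehat R^{-1}\hE\big[B^\top(\Gamma Y+\psi)\big].
\]
For deterministic coefficients, the solution of \cite[(3.4)]{WWY} solves \eqref{ric} with $\Lambda_1=\Lambda_2=0$. By Theorem \ref{th:ric}(iii), it is our $\Upsilon$. Then $\Upsilon X=\Upsilon\widehat X$, and \eqref{bsde} is \cite[(3.5)]{WWY}. With $\Gamma_1,\Gamma_2$ as in \cite{WWY}, we recover the feedback of \cite[Theorem 4.2]{WWY}, and \eqref{value} is the form of the optimal cost obtained in its proof.
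\end{remark}

We next ask when a matrix is enough. Let $\Xi=\Upsilon^{(0)}$ be the first component of $\bT(-BB^*)$. It solves a linear BSDE that does not involve the weights.

\begin{theorem}\label{th:rank}
Let $A1$ and $A3$ hold, and let $\cL$ be the stable solution. Almost surely,
\begin{equation}\label{gram}
K^{-1}\Xi_t\le\Upsilon_t\le\delta^{-1}\Xi_t\quad\text{on }\mathbb H,\qquad t\in[0,T].
\end{equation}
Hence the rank of $\Upsilon_t$ does not depend on the weights. The kernel $\Upsilon$ is a $\mathbb G$-adapted matrix process, so that $Y=\Upsilon\widehat X+\varphi$, if and only if the solution $Y$ of \eqref{state} with $\zeta=0$ is $\mathbb G$-adapted for every admissible $v$. This holds whenever $A,B,C_1$ are $\mathbb G$-progressive.
\end{theorem}
\begin{proof}
By \eqref{coef}, $\Xi_t=\bY_t\bY_t^*$. Thus \eqref{gram} follows from \eqref{rep} and $A3$, by the testing argument of Step 2 and continuity in $t$. In particular, $\Upsilon_t$ and $\Xi_t$ have the same null space.

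A symmetric kernel is independent of $(\omega_2,\omega_2')$ exactly when it annihilates all $x$ with $\widehat x=0$. For $\Upsilon_t$ this means $\bY_t^*(I-\hE)=0$. Equivalently, the range of $\bY_t$ consists of $\mathcal G_t$-measurable variables. If $A,B,C_1$ are $\mathbb G$-progressive and $\zeta=0$, then \eqref{state} can be solved in $\mathbb G$ with $Z_2=0$. Uniqueness gives the last assertion.
\end{proof}

So far the observation has been independent of $W_2$. Suppose instead that the controller observes
\[
O_t=\int_0^th_s\,ds+W_{1t},
\]
where $h$ is a bounded scalar $\mathbb F$-progressive process. Assume that $(O,W_2)$ generates $\mathbb F$. This holds, for example, if $h$ is any bounded nonanticipating functional of $W_2$. Admissible controls are now the square integrable $\mathbb F^O$-progressive processes. Define
\[
D_t=\exp\Big(\int_0^th\,dO-\frac12\int_0^th^2ds\Big),\qquad d\mathbb P^\circ=D_T^{-1}d\mathbb P,\qquad \bar D_t=\E^\circ[D_t|\mathcal F_t^O].
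\]
Put $\mu=(D/\bar D)^{1/2}$, and let $P_h$ be the matrix of the map $(y,z_1,z_2)\mapsto(y,z_1-\frac12hy,z_2)$.

\begin{theorem}\label{th:obs}
In this setting, let all coefficients in \eqref{state}--\eqref{cost} be bounded and $\mathbb F$-progressive, and let $A2$ hold for the new admissible controls. Consider Problem BLQ under $\mathbb P^\circ$, with Brownian motions $(O,W_2)$, with $C_2$ and $G$ unchanged, and with
\begin{gather*}
A^\circ=A-\tfrac12hC_1+\tfrac18h^2I,\qquad C_1^\circ=C_1-\tfrac12hI,\qquad B^\circ=\mu B,\qquad\zeta^\circ=D_T^{1/2}\zeta,\\
Q^\circ=P_h^\top QP_h,\qquad S^\circ=\mu P_h^\top S,\qquad R^\circ=\mu^2R .
\end{gather*}
These data satisfy $A1$--$A2$. Let $v^\circ$ be the optimal control given by Theorem \ref{th:main}. Then $\bar D^{-1/2}v^\circ$ is the unique optimal control for the observation $O$, and the two optimal costs coincide.
\end{theorem}
\begin{proof}
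By Girsanov's theorem, $(O,W_2)$ is a Brownian motion under $\mathbb P^\circ$. It generates $\mathbb F$, so we may pass to its canonical space. Since $\E^\circ[\mu_t^2|\mathcal F_t^O]=1$, the new data satisfy $A1$.

The map $v\mapsto v^\circ=\bar D^{1/2}v$ is an isometry from the admissible controls under $\mathbb P$ onto those under $\mathbb P^\circ$. Given $v$ and its state, put
\[
Y^\circ=D^{1/2}Y,\qquad Z_1^\circ=D^{1/2}(Z_1+\tfrac12hY),\qquad Z_2^\circ=D^{1/2}Z_2 .
\]
These processes and $\zeta^\circ$ are square integrable under $\mathbb P^\circ$. Using $dW_1=dO-h\,dt$ and $dD^{1/2}=D^{1/2}(\frac12h\,dO-\frac18h^2dt)$, we find
\[
dY^\circ=(A^\circ Y^\circ+C_1^\circ Z_1^\circ+C_2Z_2^\circ+B^\circ v^\circ)dt+Z_1^\circ dO+Z_2^\circ dW_2,\qquad Y_T^\circ=\zeta^\circ .
\]
So they form the state of $v^\circ$. Moreover, $D^{1/2}(Y,Z_1,Z_2)=P_h(Y^\circ,Z_1^\circ,Z_2^\circ)$ and $D^{1/2}v=\mu v^\circ$. Hence $J(\zeta;v)=J^\circ(\zeta^\circ;v^\circ)$ for all $\zeta$ and $v$. This gives $A2$ and the remaining assertions.
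\end{proof}

\section{A one-dimensional case}

We return to the observation $W_1$ and show that one hidden coefficient can produce a kernel of any rank. Let $n=m=1$, $C_2=0$, $S=0$ and $Q=\diag(H,N_1,N_2)$. Let $A,C_1\in\R$, $G,H,N_1,N_2\ge0$ and $R>0$ be constants. Take
\[
B_t=b(W_{2t}),
\]
where $b$ is a bounded Borel function that is not almost everywhere zero.

\begin{theorem}\label{th:ex}
Let $0<t<T$. The kernel $\Upsilon_t$ has finite rank $k$ if and only if, almost everywhere,
\begin{equation}\label{trig}
b=b_1+\dots+b_k,\qquad b_j(x)=\alpha_j\cos\lambda_jx+\beta_j\sin\lambda_jx\not\equiv0,
\end{equation}
with distinct $\lambda_j\ge0$. If $b$ has no such representation for any $k$, then $\Upsilon_t$ has infinite rank.
\end{theorem}
\begin{proof}
Let $P_u$ be the heat semigroup with generator $\frac12\partial_x^2$. Taking $U=g=0$ in \eqref{dual} gives
\[
(\bY_t^*x)_{t+u}=-e^{-(A+C_1^2/2)u-C_1(W_{1,t+u}-W_{1t})}\,\hE\big[x\,P_ub(W_{2t})\big].
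\]
Hence $\Xi_t=\bY_t\bY_t^*$ has the kernel
\[
\Xi_t=\int_0^{T-t}e^{(C_1^2-2A)u}P_ub(W_{2t})\,P_ub(W_{2t}')\,du .
\]
The law of $W_{2t}$ has full support. By Theorem \ref{th:rank}, the rank of $\Upsilon_t$ is therefore the dimension of $V=\operatorname{span}\{P_ub:0<u<T-t\}$.

Under \eqref{trig}, $P_ub=\sum_je^{-\lambda_j^2u/2}b_j$, so $\dim V=k$. Conversely, let $V$ be finite-dimensional and fix $u\in(0,T-t)$. Then $V$ contains all the derivatives $\partial_u^jP_ub=2^{-j}\partial_x^{2j}P_ub$. So $P_ub$ solves a nontrivial homogeneous linear differential equation with constant coefficients. Being bounded on $\R$, it is a trigonometric polynomial. Now $P_u$ maps the trigonometric polynomials onto themselves, and the Fourier transform shows that it is injective on $L^\infty(\R)$. Thus $b$ has the form \eqref{trig}.
\end{proof}

For instance, if $b=\tanh$, the map $X_t\mapsto Y_t$ of the homogeneous Hamiltonian system does not factor through finitely many filters $\hE[e_jX_t]$.

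Under \eqref{trig}, the kernel can be computed from an ordinary differential equation. Put $e=(b_1,\dots,b_k)^\top$, $\mathbf 1=(1,\dots,1)^\top$ and
\[
\bar A=AI+\tfrac12\diag(\lambda_1^2,\dots,\lambda_k^2),\qquad M_t=\E[(ee^\top)(W_{2t})],\qquad \widetilde M_t=\E[(e_xe_x^\top)(W_{2t})].
\]
The $k\times k$ equation
\[
\dot\Sigma=\bar A\Sigma+\Sigma\bar A+\Sigma(HM+N_2\widetilde M)\Sigma-R^{-1}\mathbf 1\mathbf 1^\top-C_1^2(I+N_1\Sigma M)^{-1}\Sigma,\qquad\Sigma_T=0,
\]
is the Riccati equation of a backward LQ problem with bounded deterministic coefficients and definite weights. It has a bounded nonnegative solution by \cite{LZ}. It\^o's formula and \eqref{explicit} show that
\[
\Upsilon=e(W_2)^\top\Sigma\,e(W_2'),\qquad\Lambda_1=0,\qquad\Lambda_2=e_x(W_2)^\top\Sigma\,e(W_2')
\]
solves \eqref{ric}. By Theorem \ref{th:ric}(iii), it is the stable solution. Theorem \ref{th:main} now gives
\[
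Y=e(W_2)^\top\Sigma\,\hE[e(W_2)X]+\varphi,\qquad v=-R^{-1}\mathbf 1^\top\hE[e(W_2)X].
\]
The weight $N_2$, which is absent from the Riccati equations of \cite{WWY}, enters the equation for $\Sigma$ as soon as $b$ is not constant.

\section{Conclusion}

Under Assumptions $A1$--$A2$, the backward LQ problem with partial information is solved for coefficients that depend on both the observed and the hidden noise. This answers the question left open in \cite{WWY}. One solves a Riccati equation for a kernel, then a linear BSDE with filtering, and then a linear SDE with filtering. The scalar model shows that the kernel cannot in general be replaced by a matrix of any finite size.

The proofs use the fact that the observation is a Brownian motion, possibly after a change of measure. Delayed or sampled observations, and observations with unbounded drift, are not covered.

\begin{thebibliography}{00}

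\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, Syst. Control Lett. 14 (1990) 55--61.

\bibitem{LZ} A. E. B. Lim, X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations, SIAM J. Control Optim. 40 (2001) 450--474.

\bibitem{SWX} J. Sun, Z. Wu, J. Xiong, Indefinite backward stochastic linear-quadratic optimal control problems, ESAIM Control Optim. Calc. Var. 29 (2023) 35.

\bibitem{SW} J. Sun, H. Wang, Linear-quadratic optimal control for backward stochastic differential equations with random coefficients, ESAIM Control Optim. Calc. Var. 27 (2021) 46.

\bibitem{XXY} J. Xiong, W. Xu, Y. Yang, Linear-quadratic control for mean-field backward stochastic differential equations with random coefficients, arXiv:2503.00369, 2025.

\bibitem{HWX} J. Huang, G. Wang, J. Xiong, A maximum principle for partial information backward stochastic control problems with applications, SIAM J. Control Optim. 48 (2009) 2106--2117.

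\bibitem{WWY} G. Wang, W. Wang, Z. Yan, Linear quadratic control of backward stochastic differential equation with partial information, Appl. Math. Comput. 403 (2021) 126164. Numbering refers to arXiv:2012.08032.

\bibitem{LYY} J. Li, Z. Yu, W. Yue, Indefinite linear-quadratic optimal control problems of backward stochastic differential equations with partial information, arXiv:2507.14992, 2025.

\bibitem{BLP} R. Buckdahn, J. Li, S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, Stochastic Process. Appl. 119 (2009) 3133--3154.

\bibitem{GT} G. Guatteri, G. Tessitore, On the backward stochastic Riccati equation in infinite dimensions, SIAM J. Control Optim. 44 (2005) 159--194.

\bibitem{WY} Q. Wei, J. Yong, Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov--Riccati framework, arXiv:2612.20399, 2026.

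\bibitem{Te} R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth, Stochastic Process. Appl. 118 (2008) 503--515.

\bibitem{KP} D. Kramkov, S. Pulido, Stability and analytic expansions of local solutions of systems of quadratic BSDEs with applications to a price impact model, SIAM J. Financial Math. 7 (2016) 567--587.

\bibitem{BDH} P. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica, $L^p$ solutions of backward stochastic differential equations, Stochastic Process. Appl. 108 (2003) 109--129.

\end{thebibliography}
\end{document}
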